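# Learning to Play Sequential Games versus Opponents with Hidden Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated sequential game in which a learner moves first and one of $K$ opponent types responds. An adaptive adversary chooses the types, and their response functions are unknown elements of a reproducing kernel Hilbert space. Existing guarantees for this game require the type to be revealed after every round. We remove this requirement and determine the minimax regret, up to logarithmic factors, for linear, squared-exponential and Matérn kernels. When responses are observed exactly, hiding the types does not change the optimal rate. Under Gaussian observation noise, the optimal rate is $T^{1-1/(4K-2)}$ for linear and squared-exponential kernels. It is $T^{1-\nu/((4K-2)\nu+d)}$ for a Matérn kernel of smoothness $\nu$ in dimension $d$. We also prove an information-gain bound for every kernel, and apply our results to repeated Stackelberg games in which the leader observes only the follower's action.

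## 1 Introduction

A traffic authority that announces a routing plan can measure the resulting congestion. A ranger who commits to a patrol can later find out where poaching took place. In both cases the first player sees a response, but rarely sees what produced it. The drivers' demands and the poacher's preferences remain private, and they change from one day to the next.

Sessa, Bogunovic, Kamgarpour and Krause [1] model such interactions as a repeated game between a *learner* and an *opponent* whose response function is unknown but regular with respect to a kernel. Their algorithm, StackelUCB, competes with the best fixed action against an adversarial sequence of opponent *types*. It uses the revealed type twice: to attribute each response to the correct function, and to evaluate the actions that were not played.

We ask what can be achieved when the type is never revealed. The data are then an unlabeled mixture of unknown functions, and the adversary controls the mixing proportions. If responses are noisy and the reward is nonlinear, the learner cannot even estimate its own reward by averaging. We show that no-regret play remains possible, and we identify the optimal rates.

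**Related work.** Balcan et al. [2] allow adversarial hidden types in security games, but assume that every type's utility is known. Bollini et al. [3] consider unknown utilities and discontinuous best responses. They prove an impossibility result when only actions are observed, and therefore design an algorithm that observes types. If the response is itself the reward, our game is an adversarial kernel bandit, for which near-optimal algorithms are known [4, 5]. Those results do not cover nonlinear rewards. The exponent $1/(4K-2)$ originates in the offline estimation of a single finite mixture [6, 7].

Our algorithms build on exploration by optimization [8], its high-probability version [9], and its formulation through beliefs [10]. Extensions to partly fixed and partly adversarial environments appear in [11, 12]. These frameworks reduce regret to a one-round inequality. Our work lies in choosing what the learner should track and in proving that inequality at the optimal rate.

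**Contributions.** For fixed $K\ge2$ and polynomially many actions, we establish the following minimax rates up to logarithmic factors.

| Kernel | Exact responses | Gaussian noise |
|---|---|---|
| Linear, squared-exponential | $\sqrt T$ | $T^{1-\frac1{4K-2}}$ |
| Matérn | $\sqrt T+T^{1-\nu/d}$ | $T^{1-\frac{\nu}{(4K-2)\nu+d}}$ |

- We propose HiddenTS and bound its regret for every kernel in terms of an information gain (Theorem 1).
- We attain the optimal Matérn rate by exploring small, rarely changed sets of actions (Theorem 2).
- We show that exact responses make type feedback unnecessary for the optimal rate (Theorem 3).
- We prove matching lower bounds, which hold already for i.i.d. types (Theorem 5).

As in [1], the upper bounds hold with high probability against adaptive adversaries. They are statistical guarantees: the algorithms are not computationally efficient.

## 2 Problem Setup

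The learner has a finite action set $\mathcal X$ and a known reward function $r:\mathcal X\times\mathbb R\to[0,1]$. Each type $\theta\in[K]$ has an unknown response function $b_\theta:\mathcal X\to\mathbb R$. In round $t=1,\dots,T$:

1. The learner chooses a distribution over actions. The adversary, who knows this distribution, the response functions and the past, chooses $\theta_t\in[K]$.
2. The action $x_t$ is drawn, and the opponent responds with $b_{\theta_t}(x_t)$.
3. The learner observes only $y_t=b_{\theta_t}(x_t)+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma^2)$ is fresh noise.

The case $\sigma=0$ corresponds to exact responses. As in the analysis of [1], the regret is
$$R(T)=\max_{x\in\mathcal X}\sum_{t=1}^T r\big(x,b_{\theta_t}(x)\big)-\sum_{t=1}^T r\big(x_t,b_{\theta_t}(x_t)\big).$$

**Regularity assumptions.** Each $b_\theta$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_k$, where $k(x,x)\le1$. Each $r(x,\cdot)$ is $L_r$-Lipschitz. The learner knows $k,K,B,L_r,\sigma$ and $T\ge2$. For linear, squared-exponential and Matérn kernels we take $\mathcal X\subset[0,1]^d$, with $d\ge2$ in the linear case.

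Some knowledge of the noise is necessary once types are hidden. Under the general sub-Gaussian model of [1], equally likely noiseless responses $\pm1$ look exactly like the response $0$ with noise $\pm1$. With reward $\min\{1,|y|\}$ and a second action of known reward $1/2$, this forces linear regret.

Throughout, we write
$$q=4K-2,\qquad \ell=\log(e|\mathcal X|T/\delta),$$
where $\delta\in(0,1)$ is the failure probability. Constants $C,c>0$ may depend on $K,B,L_r,\sigma$. In statements about a particular kernel, they may also depend on $d$ and the kernel's parameters. The notation $\tilde O$ hides factors $C\ell^C$.

## 3 Proposed Approach

Without labels, individual response functions need not be identifiable. We therefore replace confidence bounds by forecasts of a few selected quantities.

Round every function in the RKHS ball towards zero, to a grid of mesh $B\zeta$. Here $\zeta=\delta\min\{1,\sigma/B\}/(2T)$ if $\sigma>0$. If $\sigma=0$, we take $\zeta=1/T$ and the learner also rounds its observations. The rounded functions form a finite class $\mathcal B$.

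A *hypothesis* is a tuple $\omega=(x^\star,b_1,\dots,b_K)\in\Omega=\mathcal X\times\mathcal B^K$, where $x^\star$ is the comparator action. A *statistic* $\phi$ is a function on $\Omega$, and a *forecast* $w$ is a distribution over its values. A *belief* $\rho$ is a distribution of $(\omega,\theta)$ with positive rational probabilities.

### 3.1 The HiddenTS Algorithm

Each belief defines a Thompson sampling *move*. The learner draws $x$ from the law of $x^\star$ under $\rho$ and observes $y$. It then replaces each forecast $w$ by the posterior law $w'$ of the statistic, computed under $\rho$ from this one observation.

If the truth is $(\omega,\theta)$, the *progress* of the forecast is
$$G=1-\mathbb E\sqrt{w(\phi(\omega))/w'(\phi(\omega))},$$
where the expectation is over the action and the observation. Given statistics $\phi_i$ and multipliers $\lambda_i>0$, the *score* of the move is
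$$\Psi(\rho;\omega,\theta)=r\big(x^\star,b_\theta(x^\star)\big)-\mathbb E\,r\big(x,b_\theta(x)\big)-\sum_i\lambda_iG_i. \tag{1}$$

> **Algorithm 1: HiddenTS**
>
> **Input:** statistics $\phi_i$ and multipliers $\lambda_i$. Initialize all forecasts uniformly.
>
> For $t=1,\dots,T$:
> 1. Choose a finite mixture of beliefs that minimizes $\max_{\omega,\theta}\mathbb E_{\rho\sim\text{mixture}}\Psi(\rho;\omega,\theta)$ to within $1/T$.
> 2. Draw $\rho$ from this mixture and carry out its move.

The relevant complexity is the information gain [13] of $k_K=\big((1+k)/2\big)^{2K-1}$:
$$\Gamma_T=1+\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k_K(x_s,x_t)]_{s,t\le T}\big).$$

**Theorem 1.** *Let $\sigma>0$ and $K\ge1$. For every kernel, HiddenTS with the inputs of Appendix B satisfies, with probability at least $1-\delta$,*
$$R(T)\le C\,T\left(\frac{\Gamma_T\,\ell}{T}\right)^{\frac1{4K-2}},$$
*where $C$ does not depend on the kernel.*

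For $K=1$, this is the familiar square-root information-gain bound for kernel bandits. For the linear kernel, $\Gamma_T\le1+(d+1)^{2K-1}\log(1+T)$, so the dimension enters only through a factor $\sqrt{d+1}$, whatever $K$ is. For the squared-exponential kernel, $k_K$ is a convex combination of squared-exponential kernels and a constant. Information gain is subadditive in the kernel, so $\Gamma_T=O(\log^{d+1}T)$ by [13]. In both cases the regret is $\tilde O(T^{1-1/(4K-2)})$.

### 3.2 Matérn Kernels

The proof of Theorem 1 transfers *moments* of the response distribution between actions. To evaluate rewards within $\epsilon$, it needs moments within $\epsilon^{2K-1}$. Such accuracy is expensive for kernels of finite smoothness.

We instead transfer the response distributions themselves, which only requires approximating each $b_\theta$ within $\epsilon$. This raises a new difficulty. Responses pooled across different actions no longer form a mixture with $K$ atoms, so we make the learner repeat actions. The repeated actions must remain informative and nearly optimal while the adversary changes the type frequencies. Our solution maintains small *panels* of actions, and pays for each change of panel with progress in forecasting the comparator.

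**Theorem 2.** *Let $\sigma>0$, $K\ge2$, and let $k$ be a Matérn kernel of any smoothness $\nu>0$. Algorithm 1, with the move and score of Appendix C, satisfies with probability at least $1-\delta$*
$$R(T)=\tilde O\Big(T^{1-\frac{\nu}{(4K-2)\nu+d}}\Big).$$

Thus average regret $\epsilon$ takes about $\epsilon^{-d/\nu}\epsilon^{-(4K-2)}$ rounds. The corresponding number for a single type is $\epsilon^{-d/\nu}\epsilon^{-2}$ [14]. Hidden types increase the cost of examining a region of the action space, but leave the number of regions unchanged.

### 3.3 Exact Responses

Without noise, the learner still cannot tell which responses at different actions belong to the same type. This ambiguity alone does not affect the rate.

**Theorem 3.** *Let $\sigma=0$. For a Matérn kernel, HiddenTS with the inputs of Appendix D satisfies, with probability at least $1-\delta$,*
$$R(T)=\tilde O\big(\sqrt T+T^{1-\nu/d}\big).$$
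*For linear and squared-exponential kernels, the bound is $\tilde O(\sqrt T)$.*

### 3.4 Learning in Repeated Stackelberg Games

Now let the learner be a leader who commits to a mixed strategy over $n_l$ actions, and let $b_\theta$ be the best response of follower type $\theta$. As in [1], we assume that best responses lie in the RKHS ball and that $r$ is Lipschitz in both arguments. The first assumption excludes the discontinuous instances of [3].

**Corollary 4.** *For Matérn kernels, the bounds of Theorems 2 and 3 hold with $d=n_l-1$ against the best mixed strategy in the entire simplex. The leader needs neither the followers' utilities nor their realized types.*

## 4 Lower Bounds

**Theorem 5.** *Let $K\ge2$ and let $T$ be sufficiently large. In each case below, there are $O(T)$ actions and a reward function such that every learner suffers the stated expected regret on some instance with i.i.d. types.*

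1. *For $\sigma>0$: at least $cT^{1-1/(4K-2)}$ for linear and squared-exponential kernels, and at least $cT^{1-\nu/((4K-2)\nu+d)}$ for Matérn kernels.*
2. *For $\sigma>0$ and any $2\le N\le T$: at least $cT(N/T)^{1/(4K-2)}$ for a kernel with $\Gamma_T\le1+N\log(1+T)$.*
3. *For $\sigma=0$, even if types are revealed: at least $c\sqrt T$ for all three kernel families, and at least $cT^{1-\nu/d}$ for Matérn kernels.*

Taking $\delta=1/T$ in the upper bounds gives the table in Section 1. Part 2 shows that Theorem 1 also has the optimal dependence on $\Gamma_T$, up to logarithms.

## 5 Conclusions

We have determined the cost of hiding the opponent's type for the three standard kernel families. The optimal rate is unchanged with exact responses, whereas under Gaussian noise each additional type changes its exponent. Attaining these rates efficiently remains open. So does the optimal dependence of the constants and logarithmic factors on $K$, which our Matérn analysis does not attempt to control.

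## References

[1] P. G. Sessa, I. Bogunovic, M. Kamgarpour, A. Krause. Learning to play sequential games versus unknown opponents. NeurIPS, 2020.

[2] M.-F. Balcan, A. Blum, N. Haghtalab, A. Procaccia. Commitment without regrets: Online learning in Stackelberg security games. EC, 2015.

[3] M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.

[4] S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.

[5] Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

[6] P. Heinrich, J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. Annals of Statistics, 2018.

[7] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics, 2020.

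[8] T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.

[9] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.

[10] Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.

[11] H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT, 2025.

[12] F. Chen, A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. COLT, 2025.

[13] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[14] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[15] M. Edwards, K. Varadarajan. No coreset, no cry: II. FSTTCS, 2005.

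[16] M. Tukan, X. Wu, S. Zhou, V. Braverman, D. Feldman. New coresets for projective clustering and applications. AISTATS, 2022.

[17] D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

[18] N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

# Supplementary Material

## A Auxiliary Lemmas

For the upper bounds, rescale responses and rewards so that $B=1$ and $r(x,\cdot)$ is $1$-Lipschitz. We may assume that the true response functions belong to $\mathcal B$. Indeed, rounding changes the regret by at most $2$. When $\sigma>0$, it changes the law of the interaction by at most $T\zeta/\sigma\le\delta/2$ in total variation.

Let $h^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$ be the squared Hellinger distance. Write $h_\sigma(P,P')$ for the Hellinger distance after convolution with $\mathcal N(0,\sigma^2)$. We also use the Wasserstein distance $W_1$ and the moment distance
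$$\mathrm m(P,P')=\max_{1\le i\le2K-1}\Big|\int y^i\,d(P-P')\Big|.$$

Given a belief, $p$ denotes the law of $x^\star$ and $P(x)$ the law of $b_\theta(x)$. Let $P_\phi(x)$ be the conditional law of $b_\theta(x)$ given a statistic $\phi$. If $\phi$ determines $b(x):=(b_1(x),\dots,b_K(x))$, then $P_\phi(x)$ has at most $K$ atoms. Define
$$I_x(\phi)=\mathbb E\,h_\sigma^2\big(P_\phi(x),P(x)\big),\qquad I(\phi)=\mathbb E_{x\sim p}I_x(\phi).$$
From now on, $\mathbb E_\rho$ averages over $(\omega,\theta)\sim\rho$. The expectation $\mathbb E_t$ conditions on the past and on $\theta_t$, but not on the belief drawn in round $t$.

### A.1 From one round to the repeated game

The following lemma adapts the arguments of [8–10].

**Lemma 6.**

(a) *If $x$ is played and a forecast of $\phi$ is replaced by its posterior, then $\mathbb E_\rho G\ge I_x(\phi)/4$.*

(b) *Suppose scores are finite and uniformly bounded below, and $\mathbb E_\rho\Psi(\rho;\cdot)\le a$ for every belief. Then the mixture chosen by Algorithm 1 has expected score at most $a+1/T$ for every $(\omega,\theta)$.*

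(c) *Let $W_t>0$ be determined before round $t$, and put $G_t=1-\mathbb E_t\sqrt{W_t/W_{t+1}}$. With probability at least $1-\delta'$,*
$$\sum_tG_t\le\tfrac12\log(W_{T+1}/W_1)+\log(1/\delta').$$

*Proof.* (a) Let $Q$ be the joint law of $(\phi,y)$. Direct calculation gives
$$\mathbb E_\rho G=h^2(Q,w\otimes Q_y),\qquad I_x(\phi)=h^2(Q,Q_\phi\otimes Q_y).$$
By data processing, $h(Q_\phi\otimes Q_y,w\otimes Q_y)=h(Q_\phi,w)\le h(Q,w\otimes Q_y)$. The triangle inequality proves the claim. Since $G\le1$ and $\rho$ has full support, this also shows that $G$ is finite for every $(\omega,\theta)$.

(b) The score vectors of mixtures form a convex subset of $\mathbb R^{\Omega\times[K]}$. Suppose the infimum of their largest coordinate is $a'>a$. Separating this set from the open orthant of vectors with all coordinates below $a'$ gives a distribution $\rho_0$ with $\mathbb E_{\rho_0}\Psi(\rho;\cdot)\ge a'$ for all $\rho$.

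Choose a belief $\rho\ge(1-\kappa)\rho_0$. If $\Psi\ge-M$, then $\mathbb E_\rho\Psi(\rho;\cdot)\ge(1-\kappa)a'-\kappa M$. This exceeds $a$ for small $\kappa$, a contradiction.

(c) Since $1-G_t\le e^{-G_t}$, the products $\prod_{s\le t}e^{G_s}\sqrt{W_s/W_{s+1}}$ form a supermartingale. Apply Markov's inequality. ∎

Let $\operatorname{reg}(\rho)$ be the average under $\rho$ of the reward difference in (1). Suppose there are at most $C\ell$ statistics and
$$\operatorname{reg}(\rho)\le a+\tfrac14\sum_i\lambda_iI(\phi_i)\quad\text{for every belief }\rho. \tag{2}$$
Parts (a) and (b) bound the expected score in every round by $a+1/T$. Apply (c) with $W_t=w_t(\phi_i(\omega))$, where $\omega$ consists of the true response functions and a comparator $x^\star$. Take a union bound over $i$ and $x^\star$, and apply Azuma's inequality to the learner's rewards. With probability at least $1-\delta/2$,
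$$R(T)\le Ta+C\sqrt{T\ell}+C\sum_i\lambda_i\big(\log|\operatorname{range}\phi_i|+\ell\big). \tag{3}$$

### A.2 Finite mixtures

**Lemma 7.** *Let $\sigma>0$, and consider laws on $[-2,2]$.*

(a) *We have $\mathrm m(P,P')\le Ch_\sigma(P,P')$.*

(b) *If $P,P'$ each have at most $K$ atoms, then $W_1(P,P')\le C\,\mathrm m(P,P')^{2/q}$.*

(c) *If $Q,Q'$ are random laws with at most $K$ atoms each, then for any $P$,*
$$W_1(\mathbb EQ,\mathbb EQ')\le C\big(\mathbb Eh_\sigma^2(Q,P)+\mathbb Eh_\sigma^2(Q',P)\big)^{1/q}.$$

Part (b) is the moment comparison inequality of [7]. We include a short proof.

*Proof.* (a) The Hermite polynomial $\varphi(y)=\sigma^i\mathrm{He}_i(y/\sigma)$ has mean $a^i$ under $\mathcal N(a,\sigma^2)$. Its second moment is at most $C$ for $|a|\le2$. If $f,f'$ are the convolved densities, Cauchy–Schwarz gives
$$\Big|\int\varphi(f-f')\Big|^2\le\int(\sqrt f-\sqrt{f'})^2\cdot2\int\varphi^2(f+f').$$

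(b) Mollify a $1$-Lipschitz test function at scale $s\le1$. This changes it by at most $s$ and bounds its $i$-th derivative by $Cs^{1-i}$. Its Newton interpolation polynomial at the at most $2K$ atoms has degree at most $2K-1$ and nonconstant coefficients bounded by $Cs^{2-2K}$. Hence $W_1\le2s+Cs^{2-2K}\mathrm m$. Optimize over $s$.

(c) Take $Q,Q'$ independent. Use joint convexity of $W_1$, then (b), (a), the triangle inequality and Jensen's inequality. ∎

### A.3 Local approximation

An *$(N,D,\epsilon)$-atlas* is a partition of $\mathcal X$ into $N$ nonempty cells, together with a function space $\mathcal F_c$ of dimension at most $D$ on each cell $c$. Every function in the RKHS unit ball must be uniformly within $\epsilon$ of $\mathcal F_c$ on $c$.

For $\zeta\le\epsilon\le1$, cover the radius-$2$ ball of $\mathcal F_c$ in the uniform norm, at scale $\epsilon$, by at most $(5/\epsilon)^D$ of its elements. Call these *templates*. Assign to each function in $\mathcal B$ a template within $3\epsilon$. Let $\xi_c(\omega)$ be the tuple of templates assigned to $b_1,\dots,b_K$.

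Let $\Phi$ be a feature map for $k_K$, and put $V_t=I+\sum_{s<t}\Phi(x_s)\Phi(x_s)^\top$. The determinant identity and the inequality $u\le2\log(1+u)$ on $[0,1]$ give, for any sequence,
$$\sum_{t\le T}\|\Phi(x_t)\|^2_{V_t^{-1}}\le4\Gamma_T. \tag{4}$$
Also, $k_K-2^{1-2K}k^i$ is positive semidefinite for $1\le i\le2K-1$. Therefore
$$\|b\|_k\le1\quad\Longrightarrow\quad\|b^i\|_{k_K}\le2^K. \tag{5}$$

**Lemma 8.** (a) *Every kernel has a $(1,3\Gamma_T,C\sqrt{\Gamma_T/T})$-atlas.* (b) *For every $\epsilon\le1$, a Matérn kernel has an $(N,D,\epsilon)$-atlas with $N\le C\epsilon^{-d/\nu}$ and $D=\binom{d+\lfloor\nu\rfloor}{d}$.*

*Proof.* (a) Choose each $x_t$ to maximize its term in (4). Then $\|\Phi(x)\|^2_{V_{T+1}^{-1}}\le4\Gamma_T/T$ for all $x$. At most $3\Gamma_T$ eigenvalues of $V_{T+1}$ exceed $2$. The component of $\Phi(x)$ orthogonal to their eigenvectors has squared norm at most $8\Gamma_T/T$. Now use (5) with $i=1$.

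(b) Use cubes of side $s\le1$. Each unit-ball function has an extension with $\int|\hat b(z)|^2(1+|z|)^{2\nu+d}dz\le C$. Discard frequencies above $1/s$, and take the Taylor polynomial of degree $\lfloor\nu\rfloor$ of what remains. By Cauchy–Schwarz, the error on a cube is at most
$$C\int|\hat b(z)|\min\{1,(s|z|)^{\lfloor\nu\rfloor+1}\}\,dz\le Cs^\nu.\qquad∎$$

### A.4 Witnesses

Fix a cell of a Matérn atlas, and put $A=3^D+1$. For template tuples $g,g'$ and $x^\star\in c$, define the *witness set*
$$S_0(x^\star,g,g')=\Big\{x\in c:\ |g_\theta(x^\star)-g'_{\theta'}(x^\star)|\le A|g_\theta(x)-g'_{\theta'}(x)|+\tfrac1T\ \text{ for all }\theta,\theta'\Big\}.$$
Any pairing of types that matches responses at a witness also approximately matches them at $x^\star$. The next proof follows the slab-covering construction of [15, 16].

**Lemma 9.** *There is $n\le(C\log T)^C$ such that, among any $n$ triples $(x_i,g^i,g'^i)$ from one cell, some $i\ne l$ satisfy $x_l\in S_0(x_i,g^i,g'^i)$.*

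*Proof.* Choose an Auerbach basis of $\mathcal F_c$ for the uniform norm. Actions become vectors of Euclidean norm at most $\sqrt D$. Template differences become linear forms of norm at most $4\sqrt D$.

Put $\tau=1/(4AT\sqrt D)$. A *slab* is a set $\{y:|\langle u,y\rangle|\le1\}$ with $\|u\|\le1/\tau$. Its *dilation* replaces $1$ by $3^D$. An *$m$-core* of a list of points is a sublist such that, whenever $m$ slabs cover the sublist, their dilations cover the list. We construct $m$-cores of size at most $n_m$ by induction. For $m=0$, any one point suffices.

*Construction.* Given a subspace $V$ and a list $Z$, let $Z_0$ contain the points within $\tau$ of $V$. Divide the others into at most $J_0\le C\log T$ shells
$$Z_i=\{y\in Z:2^{i-1}\tau<\operatorname{dist}(y,V)\le2^i\tau\},\qquad i\ge1.$$
Keep an $(m-1)$-core $Z_i'$ of each shell. For every $v\in Z_i'$, recurse on $(V+\mathbb Rv,\ Z_0\cup\dots\cup Z_i)$. Starting from $V=\{0\}$ and the whole list, we keep at most $n_m=\sum_{s=1}^D(J_0n_{m-1})^s$ points.

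*Verification.* Suppose $m$ slabs cover the kept points, and let $u$ define the first slab. At the current node, find the outermost shell whose core contains a point $v$ of that slab. All shells beyond it are covered by the other $m-1$ dilations. Follow the recursion for $v$. If there is no such shell, only $Z_0$ remains, and we stop.

This produces points $v_1,\dots,v_s$ in the first slab, with $s\le D$. Let $e_1,\dots,e_s$ be their Gram–Schmidt basis, and put $d_i=|\langle v_i,e_i\rangle|$. Every remaining point, and every later $v_{i'}$, has $e_i$-coordinate at most $2d_i$ in absolute value. Thus $\alpha_i=d_i|\langle u,e_i\rangle|$ satisfies
$$\alpha_i\le1+2\sum_{i'<i}\alpha_{i'},\qquad\text{so}\qquad \alpha_i\le3^{i-1}.$$
Each remaining point $y$ lies within $\tau$ of the span. Hence $|\langle u,y\rangle|\le1+2\sum_i\alpha_i\le3^D$, as required.

*Conclusion.* Take $n=n_{K^2}+1$ and an index $i$ outside a $K^2$-core. Consider the differences $u=g^i_\theta-g'^i_{\theta'}$ with $|u(x_i)|>1/T$. If there are none, any $l\ne i$ works. Otherwise, the forms $Au/|u(x_i)|$ define at most $K^2$ slabs whose dilations miss $x_i$. Some core point $x_l$ therefore lies outside all these slabs, and it is a witness. ∎

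**Lemma 10.** *Let $X\sim p$ and let $S$ be a random set of actions, possibly dependent on $X$. Suppose that, among any $n$ possible values $(x_i,S_i)$, repetitions allowed, some $i\ne l$ satisfy $x_l\in S_i$. Then $\Pr(p(S)\le\mu)\le4n\mu$.*

*Proof.* Let this probability be $\beta>0$, and draw $2n$ independent copies conditioned on the event. For $i\ne l$, we have $\Pr(x_l\in S_i)\le\mu/\beta$. Repeatedly finding such a pair and deleting index $i$ produces at least $n$ pairs. Hence $n\le4n^2\mu/\beta$. ∎

## B Proof of Theorem 1

Use the atlas of Lemma 8(a), with accuracy $\epsilon_0=C\sqrt{\Gamma_T/T}$. We may assume $\epsilon_0\le1$ and $\Gamma_T\ell\le T$, since otherwise the theorem is trivial. The statistics are $e=(x^\star,b(x^\star))$ and the template tuple $\xi$. The logarithms of their range sizes are at most $C\ell$ and $C\Gamma_T\ell$.

Fix a belief, and let $\xi'$ be an independent copy of $\xi$. Let $M'(x)$ put mass $\Pr(\theta\mid\xi=\xi')$ on the template value $\xi'_\theta(x)$. This law is within $C\epsilon_0$ of $P_{\xi'}(x)$ in both $W_1$ and $\mathrm m$. Both $M'(x^\star)$ and $P_e(x^\star)$ have at most $K$ atoms. Since $\mathbb EP_{\xi'}(x)=P(x)$, Lemma 7(b) gives
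$$\operatorname{reg}(\rho)\le C\big(\mathbb E\,\mathrm m(P_e(x^\star),M'(x^\star))\big)^{2/q}+C\epsilon_0. \tag{6}$$
By independence of $\xi'$ and $x^\star$, and by Lemma 7(a),
$$\mathbb E\,\mathrm m(P(x^\star),M'(x^\star))\le C\sqrt{I(\xi)}+C\epsilon_0. \tag{7}$$

To compare $P_e(x^\star)$ with $P(x^\star)$, we use a kernel version of the decoupling argument of [17]. Let $\Sigma=\mathbb E_{x\sim p}\Phi(x)\Phi(x)^\top$. For i.i.d. draws from $p$, operator convexity gives $\mathbb EV_t^{-1}\succeq(I+T\Sigma)^{-1}$. Taking expectations in (4) yields
$$\mathbb E\|\Phi(x^\star)\|^2_{(\Sigma+I/T)^{-1}}\le4\Gamma_T.$$
For any random $u\in\mathcal H_{k_K}$, even one dependent on $x^\star$, Cauchy–Schwarz now gives
$$\mathbb E|u(x^\star)|\le\sqrt{4\Gamma_T\ \mathbb E\Big[\sum_xp(x)u(x)^2+\|u\|_{k_K}^2/T\Big]}.$$
By (5), each function $x\mapsto\int y^i\,d(P_e(x)-P(x))$ is uniformly within $C/T$ of a function of norm at most $C$. By Lemma 7(a), its absolute value is at most $Ch_\sigma(P_e(x),P(x))$. Summing over $i\le2K-1$,
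$$\mathbb E\,\mathrm m(P_e(x^\star),P(x^\star))\le C\sqrt{\Gamma_T(I(e)+1/T)}. \tag{8}$$

Put $\epsilon=(\Gamma_T\ell/T)^{1/q}$. Combining (6)–(8) with $z^{1/q}\le\epsilon+\epsilon^{1-q}z$ gives
$$\operatorname{reg}(\rho)\le C\epsilon+C\epsilon^{1-q}\big(\Gamma_TI(e)+I(\xi)\big).$$
This is (2), with $\lambda_e=4C\epsilon^{1-q}\Gamma_T$ and $\lambda_\xi=4C\epsilon^{1-q}$. By (3),
$$R(T)\le CT\epsilon+C\sqrt{T\ell}+C\epsilon^{1-q}\Gamma_T\ell\le CT\epsilon.\qquad∎$$

## C Proof of Theorem 2

Let $\epsilon=T^{-\nu/(q\nu+d)}$, and use the atlas of Lemma 8(b). With $n$ from Lemma 9, set
$$J=\lceil\log_2T\rceil,\qquad \bar n=4n(2J+1),\qquad \mu_j=2^{-j}/\bar n\quad(0\le j\le J).$$
Partition $[-1,1]$ into $2J+1$ *bands*: the interval $[-1/T,1/T]$ and the intervals $\pm(2^{i-1}/T,2^i/T]$ for $1\le i\le J$.

For each cell $c$, let $\mathcal W_c$ contain all sets of the form
$$S_0(x^\star,g,g')\cap\{x:u(x)\text{ and }u(x^\star)\text{ lie in the same band}\}, \tag{9}$$
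where
$$u(x)=\sum_\theta\pi_\theta\, r(x,g'_\theta(x))-a.$$
Here $a$ and the $\pi_\theta$ are multiples of $1/T$ in $[0,1]$, with $\sum_\theta\pi_\theta\le1$. Counting the choices gives $\log|\mathcal W_c|\le C\ell$.

### C.1 State, move and score

For $x\in c$, define the statistics
$$\phi_x=(\xi_c,b(x)),\qquad \psi_x=\begin{cases}(x^\star,\phi_x)&\text{if }x^\star\in c,\\ \bot&\text{otherwise.}\end{cases}$$
The learner keeps a forecast of each statistic at each scale $j$. Forecasts of $\phi_x$ start uniform. Forecasts of $\psi_x$ initially put mass $1-1/(2|\mathcal X|)$ on $\bot$ and spread the rest uniformly. Choose $L\le C\ell$ that exceeds $1$, every $\log|\mathcal W_c|$, and the negative logarithm of every initial forecast probability.

For each $(c,j)$, the learner also keeps a reference distribution $v_{c,j}$ on $c$, initially uniform, and a nonempty panel $\Pi_{c,j}\subseteq c$. The panel has at most
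$$s_j=\lceil4L/\mu_j\rceil=\tilde O(2^j)$$
actions and meets every $S\in\mathcal W_c$ with $v_{c,j}(S)\ge\mu_j/4$. Such a panel exists, because $s_j$ independent draws from $v_{c,j}$ fail with probability at most $|\mathcal W_c|e^{-L}<1$.

Given a belief, write
$$p_c=p(\cdot\mid c),\qquad \bar r(x)=\mathbb E_\rho r(x,b_\theta(x)),\qquad \Delta(x)=\max\bar r-\bar r(x),\qquad \alpha(x)=\frac{\epsilon}{\epsilon+\Delta(x)}.$$
Its move has three steps, the last of which uses inverse gap weighting [18].

1. *Refresh* each pair $(c,j)$ for which $p(c)\ge2^{-j}/N$ and the panel misses some $S\in\mathcal W_c$ with $p_c(S)>\mu_j$. To refresh, set $v_{c,j}=p_c$ and choose a new panel.
2. Draw $j$ uniformly, draw $c$ with probability $(p(c)+1/N)/2$, and draw $x$ uniformly from $\Pi_{c,j}$.
3. With probability $\alpha(x)$, play $x$ and replace its two scale-$j$ forecasts by their posteriors. Otherwise play a maximizer of $\bar r$ and update no forecast.

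For a hypothesis $\omega$, let $c^\star$ be the cell of $x^\star$. Define $G_j^\phi$ as in Lemma 6(c), taking $W$ to be the product over $x$ of the scale-$j$ forecast probabilities of $\phi_x(\omega)$. Define $G_j^\psi$ likewise, and define $G_j^v$ from $W=v_{c^\star,j}(x^\star)$. Finally, put
$$Y_j=\mathbf 1\{(c^\star,j)\text{ is refreshed}\}+\frac{\#\{c:(c,j)\text{ is refreshed}\}}N\in[0,2].$$
The score is (1) with the sum replaced by $\sum_j\lambda_jF_j$, where
$$F_j=G_j^\psi+\frac{G_j^\phi}N+2Ls_j\big(16\bar n4^jG_j^v-Y_j\big).$$
The multipliers are fixed in Section C.3. Scores are finite and uniformly bounded below.

### C.2 Progress under a belief

If $(c,j)$ is refreshed, some set has $p_c$-mass above $\mu_j$ and old reference mass below $\mu_j/4$. Hence $h^2(p_c,v_{c,j})\ge\mu_j/8$ before the refresh. Summing over refreshed cells,
$$\mathbb E_\rho G_j^v\ge\frac{\mu_j}8\sum_cp(c),\qquad \mathbb E_\rho Y_j=\sum_c\Big(p(c)+\frac1N\Big)\le2^{j+1}\sum_cp(c).$$
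The last term of $F_j$ therefore has nonnegative mean.

For $x\in c$, write $I_x=I_x(\phi_x)$ and $I'_x=\mathbb E[h_\sigma^2(P_{\psi_x}(x),P(x))\mid x^\star\in c]$. Then $I_x(\psi_x)\ge p(c)I'_x$. Each $x\in\Pi_{c,j}$ is explored at scale $j$ with probability at least $(p(c)+1/N)\alpha(x)/(2(J+1)s_j)$. Lemma 6(a) gives
$$\mathbb E_\rho F_j\ge\frac{Z_j}{8(J+1)s_jN},\qquad Z_j:=\sum_cp(c)\sum_{x\in\Pi_{c,j}}\alpha(x)(I'_x+I_x). \tag{10}$$

### C.3 Regret under a belief

Draw $\omega$ from the belief. Put $c=c^\star$, $g=\xi_c(\omega)$ and $e=(x^\star,g)$. Draw an independent hypothesis $\omega'$, and put $g'=\xi_c(\omega')$. On $c$, define
$$M(x)=\sum_\theta\Pr(\theta\mid e)\,\delta_{g_\theta(x)},\qquad M'(x)=\sum_\theta\Pr(\theta\mid\xi_c=g')\,\delta_{g'_\theta(x)}.$$
Let $f(x)$ and $f'(x)$ be the means of $r(x,\cdot)$ under these laws. The move has expected gap at most $\epsilon$, since $\alpha(x)\Delta(x)\le\epsilon$. Templates have error at most $3\epsilon$, so
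$$\operatorname{reg}(\rho)\le\mathbb E[f(x^\star)-\max\bar r]+4\epsilon. \tag{11}$$

For $x\in c$, let
$$H_x=\mathbb E\big[h_\sigma^2(P_{\psi_x}(x),P(x))\mid e\big]+\mathbb E\big[h_\sigma^2(P_{\phi_x}(x),P(x))\mid\xi_c=g'\big]+I_x.$$
Then $\mathbb E[H_x\mid c]=I'_x+2I_x$. The laws $P_e(x)$, $P_{\xi_c=g'}(x)$ and $P(x)$ are averages of the laws $P_{\psi_x}(x)$ or $P_{\phi_x}(x)$, which have at most $K$ atoms. Lemma 7(c) gives
$$W_1(M(x),M'(x))+|f'(x)-\bar r(x)|\le CH_x^{1/q}+C\epsilon. \tag{12}$$

Let $S\in\mathcal W_c$ be the set (9) obtained by rounding down the weights of $M'$ and the number $\max\bar r$. Then $u=f'-\max\bar r+O(1/T)$.

Fix $x\in S$. An optimal coupling of $M(x)$ and $M'(x)$ lifts to a coupling of types. Applying that coupling at $x^\star$ gives
$$f(x^\star)-f'(x^\star)\le A\,W_1(M(x),M'(x))+1/T.$$
Because $u(x)$ and $u(x^\star)$ lie in the same band,
$$u(x^\star)\le\max\{2u(x),u(x)/2\}+2/T\le2|f'(x)-\bar r(x)|-\Delta(x)/2+C/T.$$
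Together with (12), these inequalities show that
$$f(x^\star)-\max\bar r\le CH_x^{1/q}-\Delta(x)/2+C\epsilon.$$
Apply $z\le s+z^q/s^{q-1}$ with $z=CH_x^{1/q}$ and $s=(\Delta(x)+2^j\epsilon)/2$. Since $q-2\ge4$, we have $s^{q-1}\ge2^{1-q}(\Delta(x)+\epsilon)2^{4j}\epsilon^{q-2}$. Thus, for every $x\in S$ and every $j$,
$$f(x^\star)-\max\bar r\le C2^j\epsilon+C2^{-4j}\epsilon^{1-q}\alpha(x)H_x. \tag{13}$$

It remains to find a panel that meets $S$. Condition on $c$ and $g'$. This fixes $u$ and leaves $x^\star\sim p_c$. Among any $n(2J+1)$ values of $(x^\star,S)$, at least $n$ have $u(x^\star)$ in a common band. Lemmas 9 and 10 imply $\Pr(p_c(S)\le\mu_j)\le2^{-j}$. Since there are $N$ cells, we also have $\Pr(p(c)<2^{-j}/N)\le2^{-j}$.

Let $j^\star$ be the first scale at which neither event occurs, with $j^\star=\infty$ if there is none. Then $\Pr(j^\star>j)\le2^{1-j}$, and consequently
$$\Pr(j^\star=\infty)\le2/T,\qquad \mathbb E[2^{j^\star};\,j^\star\le J]\le4J+1.$$
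After the refresh step, $\Pi_{c,j^\star}$ meets $S$ whenever $j^\star\le J$. Apply (13) at a point of the intersection. Bound its last term by the sum over all scales and all panel points in $c$, and take expectations. By (11), for a constant $C_1$,
$$\operatorname{reg}(\rho)\le CJ\epsilon+C_1\epsilon^{1-q}\sum_j2^{-4j}Z_j.$$
Choose
$$\lambda_j=8C_1(J+1)s_jN2^{-4j}\epsilon^{1-q}=\tilde O\big(N2^{-3j}\epsilon^{1-q}\big).$$
By (10), every belief satisfies $\mathbb E_\rho\Psi\le CJ\epsilon$. By Lemma 6(b), the chosen mixture has expected score at most $CJ\epsilon+1/T$ for every hypothesis and type.

### C.4 Summing over rounds

Fix the true response functions and a comparator $x^\star$. Let $R_{c,j}$ count the refreshes of $(c,j)$ during the game. Then
$$\sum_tY_{j,t}=R_{c^\star,j}+\frac1N\sum_cR_{c,j}.$$
At most $s_j(1+R_{c,j})$ actions in $c$ ever have their scale-$j$ forecasts updated. Each updated forecast contributes at most $L$ to $\log(W_{T+1}/W_1)$. For $x\notin c^\star$, the forecast of $\psi_x$ contributes at most $1/|\mathcal X|$, because its true value is $\bot$.

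Lemma 6(c) therefore gives, with high probability,
$$\sum_t\Big(G^\psi_{j,t}+\frac{G^\phi_{j,t}}N\Big)\le Ls_j\Big(2+\sum_tY_{j,t}\Big)+C\ell,\qquad \sum_tG^v_{j,t}\le C\ell,$$
where progress is now also averaged over the belief drawn in round $t$. Since $Y_{j,t}\in[0,2]$, we have $\mathbb E_te^{Y_{j,t}/2}\le e^{\mathbb E_tY_{j,t}}$. Markov's inequality gives
$$\sum_tY_{j,t}\le2\sum_t\mathbb E_tY_{j,t}+C\ell.$$
By a union bound, these inequalities hold for all $j$ and $x^\star$ with probability at least $1-\delta/4$.

The refresh counts now cancel in the definition of $F_j$, leaving
$$\sum_t\mathbb E_tF_{j,t}\le CLs_j\bar n4^j\ell=\tilde O(2^{3j}).$$
Summing the scores and applying Azuma's inequality, with probability at least $1-\delta/2$,
$$R(T)\le CTJ\epsilon+\sum_j\lambda_j\tilde O(2^{3j})+C\sqrt{T\ell}=\tilde O\big(T\epsilon+\epsilon^{1-q-d/\nu}\big).$$
Both terms equal $T^{1-\nu/(q\nu+d)}$. ∎

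## D Proof of Theorem 3

On the cube, the linear and squared-exponential RKHS balls are bounded subsets of the Matérn RKHS with $\nu=d/2$. It therefore suffices to treat Matérn kernels, and we may assume $T\ge C$.

Put $\epsilon=\max\{T^{-1/2},T^{-\nu/d}\}$, and let $\kappa_j=2^{-j}$ for $0\le j\le\lceil\log_2(1/\epsilon)\rceil$. At scale $j$, use an atlas of accuracy $\epsilon_j=\kappa_j/(13A)\ge1/T$, with $N_j\le C\kappa_j^{-d/\nu}$ cells. The statistics are:

- $\xi^j$, which lists the template tuples in all cells at scale $j$;
- $e$, which lists $x^\star$, $b(x^\star)$, and the template tuple in the cell of $x^\star$ at every scale.

The logarithms of their range sizes are $\tilde O(N_j)$ and $\tilde O(1)$.

**Decomposition into scales.** Let $\tau_j(P,P')$ be the minimum of $\Pr(|y-y'|>\kappa_j)$ over couplings of $P$ and $P'$. It is jointly convex. Suppose $P$ has at most $K$ atoms. At any point farther than $\kappa_j$ from those atoms, the two distribution functions differ by at most $\tau_j(P,P')$. The points at distance in $(\kappa_j,2\kappa_j]$ have total length at most $2K\kappa_j$. Since $W_1$ is the integral of this difference,
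$$\operatorname{reg}(\rho)\le\mathbb EW_1(P_e(x^\star),P(x^\star))\le2K\epsilon+2K\sum_j\kappa_j\,\mathbb E\tau_j(P_e(x^\star),P(x^\star)). \tag{14}$$

**One scale.** Fix $j$, and draw an independent copy $\xi'$ of $\xi^j$. By convexity, it suffices to bound the mean of $\tau=\tau_j(P_e(x^\star),P_{\xi'}(x^\star))$. Let $c$ be the cell of $x^\star$, and let $g,g'$ be the tuples that $e,\xi'$ specify there. Put $S=S_0(x^\star,g,g')$.

For $x\in S$, take a maximal coupling of $P_e(x)$ and $P_{\xi'}(x)$, and extend it to hypotheses and types. When the responses at $x$ agree, their templates differ there by at most $6\epsilon_j$. The responses at $x^\star$ then differ by at most $6A\epsilon_j+1/T+6\epsilon_j\le\kappa_j$. Thus $\tau$ is at most the total variation distance at $x$. Averaging over $x\in S$ gives
$$p_c(S)\tau^2\le4\,\mathbb E_{x\sim p_c}\big[h^2(P_e(x),P(x))+h^2(P_{\xi'}(x),P(x))\big].$$
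Let $U_c$ and $U'_c$ be the means, given $c$, of the two averaged Hellinger terms. They satisfy
$$\sum_cp(c)^2U_c\le I(e),\qquad \sum_cp(c)U'_c=I(\xi^j).$$
Conditionally on $c$, Lemmas 9 and 10 give
$$\Pr(p_c(S)<1/T)\le4n/T,\qquad \mathbb E\big[1/p_c(S);\ p_c(S)\ge1/T\big]\le1+4n\log T.$$
Apply Cauchy–Schwarz first within each cell and then across cells:
$$\mathbb E\tau=\tilde O\Big(\frac1T+\sum_cp(c)\sqrt{U_c+U'_c}\Big)=\tilde O\Big(\frac1T+\sqrt{N_jI(e)+I(\xi^j)}\Big).$$

**Conclusion.** Substitute this into (14), and use $\sqrt z\le\sqrt{N_j/T}+z\sqrt{T/N_j}$. We obtain (2) with
$$a=\tilde O\Big(\epsilon+\sum_j\kappa_j\sqrt{N_j/T}\Big),\qquad \lambda_e=\tilde O\Big(\sum_j\kappa_j\sqrt{N_jT}\Big),\qquad \lambda_{\xi^j}=\tilde O\big(\kappa_j\sqrt{T/N_j}\big).$$
By (3),
$$R(T)=\tilde O\Big(T\epsilon+\sqrt T\sum_j\kappa_j^{1-d/(2\nu)}\Big)=\tilde O\big(\sqrt T+T^{1-\nu/d}\big).\qquad∎$$

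## E Proof of Corollary 4

The simplex lies in an affine space of dimension $n_l-1$, on which the kernel is again Matérn with smoothness $\nu$. After rescaling, the simplex lies in the unit cube of that space. Moreover,
$$|b_\theta(x)-b_\theta(x')|\le B\|k(x,\cdot)-k(x',\cdot)\|_k\le C\|x-x'\|^{\min\{\nu,1\}/2}.$$
A grid of at most $CT^C$ mixed strategies therefore approximates every strategy's reward within $1/T$, simultaneously for all types. Apply Theorem 2 or 3 to this grid. Discretization adds at most $1$ to the regret. ∎

## F Proof of Theorem 5

**A mixture that resembles its reflection.** For $\theta\in[K]$, set
$$a_\theta=(-1)^{K-\theta}\frac\theta K,\qquad \pi_\theta\propto\frac1{\theta\prod_{l\ne\theta}|\theta^2-l^2|}.$$
For $0\le i\le K-2$, the moment $\sum_\theta\pi_\theta a_\theta^{2i+1}$ is proportional to
$$\sum_\theta\frac{(\theta^2)^i}{\prod_{l\ne\theta}(\theta^2-l^2)}=0.$$
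The sum vanishes because it is a divided difference of order $K-1$ of a polynomial of lower degree. Hence $a_\theta$ and $-a_\theta$ have mean zero and share their first $2K-2$ moments. Their supports are at distance at least $1/K$.

For $\epsilon\le\min\{1,\sigma\}$, let $Q_\pm$ be the law of $\pm\epsilon a_\theta+\eta$, with $\theta\sim\pi$. By Jensen's inequality, the density of $Q_-$ relative to $\mathcal N(0,\sigma^2)$ is at least $e^{-1/2}$. Expanding both relative densities in Hermite polynomials gives
$$\mathrm{KL}(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)\le e^{1/2}\sum_{i\ge2K-1}\frac{4(\epsilon/\sigma)^{2i}}{i!}\le2(\epsilon/\sigma)^q. \tag{15}$$

**Hiding the reflection at one action.** Suppose there are $N\ge2$ actions and functions $v_1,\dots,v_N$ of RKHS norm at most $B$ such that
$$v_i(x_i)=-\epsilon,\qquad v_i(x_l)=\epsilon\ \ (l\ne i),\qquad 16T(\epsilon/\sigma)^q\le N. \tag{16}$$
In instance $i$, let $b_\theta=a_\theta v_i$ and draw types independently from $\pi$. With $L_0=\min\{1,L_r\}$, use the reward
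$$r(x,y)=L_0\max\Big\{0,\ \frac\epsilon K-\min_\theta|y+\epsilon a_\theta|\Big\}.$$
Action $x_i$ always earns $L_0\epsilon/K$ and has observation law $Q_-$. Every other action earns zero and has observation law $Q_+$.

We now use the change-of-measure argument of [19]. Let $T_i$ count the plays of $x_i$, and let $\mathbb E_0$ refer to observations with law $Q_+$ at every action. The chain rule, Pinsker's inequality and (15) give
$$\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{(\epsilon/\sigma)^q\,\mathbb E_0T_i}.$$
By (16), the average of the right side over $i$ is at most $T/N+T/4\le3T/4$. Some instance therefore has expected regret at least $L_0\epsilon T/(4K)$.

**Part 1.** For linear and squared-exponential kernels, take two actions with a nonsingular Gram matrix. Then (16) holds with $\epsilon=cT^{-1/q}$.

For a Matérn kernel, take a grid of $N=M^d$ points with spacing $1/M$, where $M=\lceil T^{1/(q\nu+d)}\rceil$. As in [14], there are bumps $\varphi_i$ with $\varphi_i(x_l)=\mathbf 1\{i=l\}$ and norm at most $CM^\nu$. Let $\chi$ be a fixed smooth, compactly supported function equal to $1$ on the cube. Then $v_i=\epsilon(\chi-2\varphi_i)$ satisfies (16) for $\epsilon=cM^{-\nu}$.

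**Part 2.** On $N$ actions, use $k(x,x')=(1+\mathbf 1\{x=x'\})/2$. The functions in (16) have norm at most $\sqrt{10}\,\epsilon$, so we may take $\epsilon=c(N/T)^{1/q}$. The kernel $k_K$ has rank at most $N$, which gives the stated bound on $\Gamma_T$.

**Part 3.** Take two actions and two equally likely types with $b_1=-b_2$ and $b_1(x_1)=-b_1(x_2)=c$. Let the reward be an increasing affine function of $y$ on $[-c,c]$. Both actions have the same conditional mean in every round. The expected advantage of the better action in hindsight is proportional to the expected absolute value of a simple random walk, which is of order $\sqrt T$.

For the Matérn term, use a single type and a grid of $N$ points with $2T\le N\le CT$. Hide one bump of height $cN^{-\nu/d}$ at a uniformly random grid point, and use reward $L_0\min\{1,|y|\}$. With probability at least $1/2$, the learner never plays that point. Its expected regret is therefore at least $cT^{1-\nu/d}$. ∎
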